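# PROJECTION PURSUIT AND ELLIPTICAL COPULAS: THE BASIS AND THE GENERATOR ARE JOINTLY IDENTIFIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Touboul proposed to use projection pursuit to find a basis in which a density has an elliptical copula. We show that, in dimension at least three, the density determines both this basis and the elliptical family. The only freedom left, apart from order and scale, is to mix those coordinates whose margins already belong to the family. The basis need not be orthogonal, the margins are arbitrary densities and no moment is assumed. The generator is an unknown positive analytic function, which covers every scale mixture of Gaussian laws. Thus Comon's uniqueness theorem for independent components holds for sources that are correlated and tail dependent through an unknown elliptical copula. The proof rests on analytic continuation, Nevanlinna theory and differential algebra. We derive a consistent estimator of the basis, a test of fit valid at every sample size, and the identification of regressions without instruments.

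## 1. Outline of the article

Projection pursuit describes a multivariate density through well chosen linear forms; see Friedman, Stuetzle and Schroeder (1984) and Huber (1985). These forms can be interpreted only if the density determines them. We first recall what is known on this point, and then state our contribution.

### 1.1. The independent component approach

Let $X$ be a random vector of $\mathbb R^d$ and let $A$ be an invertible matrix such that $S=AX$ has independent coordinates. Using the Darmois–Skitovich theorem, Comon (1994) showed that the rows of $A$ are unique up to order and scale when at most one source $S_i$ is Gaussian.

Independence has since been relaxed in several ways. Mesters and Zwiernik (2024) treat uncorrelated sources with prescribed zeros in a moment or cumulant tensor. Xu et al. (2026) treat dependent sources observed in several domains. With one distribution and correlated sources, the problem cannot be reduced to orthogonal matrices by whitening.

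### 1.2. The copula approach

Touboul (2009) starts projection pursuit from an elliptical density. He uses the $d$ directions obtained to test whether the copula of the data, *written in that basis*, is elliptical. In signal processing, Ma and Sun (2007) and Keziou et al. (2014) separate dependent sources by fitting a copula and a basis together. Ma and Sun list identifiability among their open problems.

Even in a known basis, it is not obvious that an elliptical copula determines its generator. Derumigny and Fermanian (2022) prove this under regularity conditions when the correlation matrix is not the identity, and under an additional tail condition otherwise.

### 1.3. Proposal

We leave the basis, the correlation matrix, the generator and the margins all unknown. Theorem 3.1 then describes every representation of a given density.

**Example 1.1.** Let $S$ have a Student copula on $\mathbb R^3$, with exponential, Gumbel and uniform margins, and let $X=A^{-1}S$. Up to order and scale, $A$ is the only basis in which $X$ has a Student copula, whatever the degrees of freedom. In no basis does $X$ have a Gaussian copula or independent coordinates.

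**Example 1.2.** Such uniqueness is not a general property of copula families. Let $G_0,\dots,G_d$ be independent standard Gumbel variables. The $d+1$ vectors $(G_i-G_j)_{i\ne j}$, $0\le j\le d$, are invertible linear images of one another. Each has distribution function $(1+\sum_ie^{-x_i})^{-1}$. One density therefore has the same Clayton copula in $d+1$ essentially different bases.

The proof compares two expressions of one log-density. It first shows that the marginal transformations of the coordinates being mixed are real analytic, then that they are entire, and finally that they are affine. The elimination of ridge functions by differentiation is classical (Kagan, Linnik and Rao, 1973), as is regularisation by averaging (Járai, 2005). One growth argument follows the pattern of the theorems of Malmquist and Clunie on differential equations.

Section 2 presents the model and Section 3 the results. The appendices contain the tools, a discussion of the hypotheses and the proofs.

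## 2. The model

### 2.1. Elliptical laws

**Definition 2.1.** A *regular generator* is a real analytic function $\xi:(0,\infty)\to(0,\infty)$ with $\int_0^\infty\zeta^{d/2-1}\xi(\zeta)\,d\zeta<\infty$. Given a positive definite correlation matrix $R$, we write $Z\sim E_d(R,\xi)$ if $Z$ has a density proportional to $\xi(z^\top R^{-1}z)$. Its copula $C_{R,\xi}$ is a *regular elliptical copula*.

Two generators are *equivalent* if $\tilde\xi(\zeta)=\alpha\xi(\beta\zeta)$ for some $\alpha,\beta>0$. They then define the same copulas. A generator is *Gaussian* if it is equivalent to $e^{-\zeta}$.

**Remark 2.1.** Nothing is required at $\zeta=0$. The Student, Laplace, logistic, Kotz and power exponential generators are regular. So is the generator $E[V^{-d/2}e^{-\zeta/2V}]$ of any Gaussian scale mixture with $V>0$.

### 2.2. Choice of the basis

Let $X$ have a density on $\mathbb R^d$. An invertible matrix $A$, with rows $a_1^\top,\dots,a_d^\top$, is *admissible* if $S=AX$ has a regular elliptical copula $C_{R,\xi}$.

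Let $F_i$ be the distribution function of $S_i$, and $G$ the common marginal distribution function of $E_d(R,\xi)$. Put $u_i=G^{-1}\circ F_i$ and $\phi_i=F_i^{-1}\circ G$. The *latent vector* $Z=(u_i(S_i))_i$ has law $E_d(R,\xi)$, and $S_i=\phi_i(Z_i)$ a.s. The functions $\phi_i$ are strictly increasing and may have jumps.

**Definition 2.2.** The coordinate $S_i$ is *elliptical* if $\phi_i$ is affine. Otherwise, borrowing Touboul's term, we call $a_i$ a *co-vector*.

## 3. Results

### 3.1. Identification

**Theorem 3.1.** *Let $d\ge3$ and let $X$ have a density. Let $A$ and $\tilde A$ be admissible, with generators $\xi,\tilde\xi$ and latent vectors $Z,W$. Then:*

1. *$\xi$ and $\tilde\xi$ are equivalent;*
2. *$W=LZ$ a.s. for some matrix $L$;*
3. *$A$ and $\tilde A$ have the same co-vectors up to order and nonzero factors, and their remaining rows span the same subspace.*

*Conversely, reordering and rescaling the rows of $A$, and replacing its elliptical rows by any basis of their span, gives an admissible matrix. The same statements hold for $d=2$ when both generators are Gaussian.*

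**Corollary 3.1.** *For $d\ge3$, an admissible basis is unique up to order and scale if and only if at most one of its coordinates is elliptical.*

In that case the correlation matrix and the margins are also determined, up to the same operations. Taking both generators Gaussian and both correlation matrices equal to the identity gives Comon's theorem for sources with densities.

We assume $d\ge3$ in the rest of this section.

### 3.2. Estimation of the co-vectors

Let $\mathbb P_n$ be the empirical measure of $n$ independent copies of $X$. For a matrix $A$ with unit rows and a copula $C$, define the projection index

$$D_n(A,C)=\sup_{s\in\mathbb R^d}\Big|\mathbb P_n(AX\le s)-C\big(\mathbb P_n(a_1^\top X\le s_1),\dots,\mathbb P_n(a_d^\top X\le s_d)\big)\Big|$$

and the threshold

$$\varepsilon_n(\alpha)=(d+1)\sqrt{32\{d(d+1)\log(n+1)+\log(8/\alpha)\}/n}.$$

Let $\mathcal C_1\subset\mathcal C_2\subset\cdots$ be sets of regular elliptical copulas, each compact for uniform convergence. For instance, $\mathcal C_K$ may consist of the copulas of all Gaussian scale mixtures with $E|\log V|\le K$ and $R\succeq I/K$.

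Take the smallest $K$ for which $D_n(A,C)<2\varepsilon_n(n^{-2})$ for some $A$ and some $C\in\mathcal C_K$. Let $(\hat A_n,\hat C_n)$ be such a pair.

**Theorem 3.2.** *Suppose that $X$ has a density and that, in some basis, its copula belongs to $\bigcup_K\mathcal C_K$. Almost surely, $\hat A_n$ is defined for large $n$ and all its limit points are admissible. If at most one coordinate is elliptical, $\hat A_n$ converges to the true basis up to the order and signs of its rows.*

### 3.3. Goodness-of-fit test for copulas

Let $X$ have a density and fix $K$. Let $(H_0)$ state that, in some basis, the copula of $X$ belongs to $\mathcal C_K$.

**Proposition 3.1.** *The test rejecting $(H_0)$ when $\inf_{A,\,C\in\mathcal C_K}D_n(A,C)>\varepsilon_n(\alpha)$ has level at most $\alpha$ for every $n$. If $(H_0)$ fails, it almost surely rejects for all large $n$.*

By Theorem 3.1, a wrong elliptical family is therefore eventually rejected, even after optimisation over all bases.

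### 3.4. On the regression

Park and Gupta (2012) correct for endogeneity with a Gaussian copula and a Gaussian error. For identification, neither the elliptical family nor the law of the error has to be known.

**Corollary 3.2.** *Let $Y=\beta^\top U+\varepsilon$, where $(U,\varepsilon)\in\mathbb R^d$ has a density and a regular elliptical copula. Within this model, the law of $(U,Y)$ determines $\beta_i$ if and only if $U_i$ and $\varepsilon$ are not both elliptical coordinates.*

The next statement extends the theorem of Shimizu et al. (2006) to errors which may all be mutually confounded.

**Corollary 3.3.** *Let $X=\Gamma X+S$, where $\Gamma$ is the weight matrix of a directed acyclic graph. Suppose that $S$ has a density and a regular elliptical copula, with at most one elliptical coordinate. Then the law of $X$ determines $\Gamma$ within this model.*

## Conclusion

The directions and the elliptical family sought by the copula version of projection pursuit are properties of the density itself. We have not settled the case $d=2$ with non-Gaussian generators, nor the case of generators which vanish or are not analytic. We claim no rate of convergence for $\hat A_n$ and no efficient way to compute it.

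## Appendix A. Reminders

### A.1. Elliptical laws

Let $Z\sim E_d(R,\xi)$, $W\sim E_d(\tilde R,\tilde\xi)$, $\ell=\log\xi$ and $\tilde\ell=\log\tilde\xi$. For $1\le k<d$, the vector $(Z_1,\dots,Z_k)$ is elliptical with generator

$$\zeta\mapsto\int_\zeta^\infty\xi(s)(s-\zeta)^{(d-k)/2-1}ds.$$

This generator is regular: split the integral at a fixed $s_0>\zeta$ and put $s=\zeta+\theta(s_0-\zeta)$ in the first part. Given $(Z_1,\dots,Z_k)=y\ne0$, the other coordinates have a density proportional to

$$z\mapsto\xi\big(b(y)+Q(z-\mu(y))\big),\tag{A.1}$$

where $b$ and $Q$ are positive definite quadratic forms and $\mu$ is linear.

Let $\tau$ be the Knothe map from the law of $Z$ to that of $W$, which matches successive conditional quantiles. It is the a.e. unique transport map whose $j$th component depends only on $z_1,\dots,z_j$ and is nondecreasing in $z_j$ (Bogachev, Kolesnikov and Medvedev, 2005). By the above, it is an analytic diffeomorphism of $\{z_1>0\}$. It is linear when the generators are equivalent.

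We also write $\tau(y)$ for its first $k$ components. We write $\tilde b(y)$ and $\tilde\mu(y)$ for the quantities in (A.1) relative to $W$, evaluated at $\tau(y)$.

**Lemma A.1.** *Suppose that, for some $\gamma>0$, we have $\ell'(\zeta+b(y))=\gamma\tilde\ell'(\gamma\zeta+\tilde b(y))$ for all $\zeta>0$ and a.e. $y$ with $y_1>0$. Then the generators are equivalent.*

*Proof.* By continuity the identity holds whenever $y_1>0$. Since $\tau$ preserves conditional medians, $\tau(sRe_1)=\tau_1(s)\tilde Re_1$ for $s>0$. On this half-line, $b=s^2$ and $\tilde b=\tau_1(s)^2$. Let $s\to0$ and integrate. ∎

### A.2. Tools from analysis and algebra

Let $M(s,g)$ be the maximum modulus and $\mathcal T(s,g)$ the Nevanlinna characteristic of $g$. Let $m$ and $\overline N$ be the usual proximity and reduced counting functions.

**(F1) Gross's star theorem** (Nevanlinna, 1970, Ch. XI). A local inverse of a nonconstant meromorphic function on $\mathbb C$ continues analytically along almost every ray issuing from its centre.

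**(F2) Value distribution** (Hayman, 1964, Ch. 1–2). We use the first main theorem and, for entire $g$ and $s'>s$,

$$\mathcal T(s,g)\le\log^+M(s,g)\le\tfrac{s'+s}{s'-s}\,\mathcal T(s',g).$$

For nonconstant meromorphic $g$, outside a set of $s$ of finite measure,

$$m(s,g'/g)=O(\log(s\mathcal T(s,g))),\qquad \mathcal T(s,g)\le\sum_{c\in\{0,1,\infty\}}\overline N(s,g=c)+O(\log(s\mathcal T(s,g))).$$

If $g$ is transcendental entire and $\Psi$ is entire and not affine, then $\liminf\mathcal T(s,\Psi\circ g)/\mathcal T(s,g)\ge2$ (Clunie, 1970).

**(F3) Maximum modulus.** Let $g$ be transcendental entire. By the three circles theorem, $M(\theta s,g)=o(M(s,g))$ for $\theta<1$.

The Wiman–Valiron theorem (Hayman, 1974) states that $g(\zeta_se^{w/\nu(s)})/g(\zeta_s)\to e^w$ locally uniformly, as $s\to\infty$ outside a set of finite logarithmic measure. Here $\zeta_s$ is a point of maximum modulus on $|\zeta|=s$ and $\nu(s)$ is the central index. For such large $s$, the image of $\{|\zeta|\le s\}$ therefore contains the circle of radius $M(s,g)/2$ centred at 0.

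If $g'=e^h$ with $h$ entire, the Cauchy and Borel–Carathéodory inequalities give, for large $s$ and $0<\epsilon<1/2$,

$$M(s,h)\le C\epsilon^{-1}\log\big(M((1+\epsilon)s,g)/\epsilon\big).$$

Taking $\epsilon=1/\log M(s,g)$ and using Borel's growth lemma, we get $M(s,h)=O(\log^2M(s,g))$ outside a set of finite logarithmic measure.

**(F4) Primitives.** Let $\mathcal E\supset\mathbb C(x)$ be a differential field of meromorphic functions of one variable. If primitives of elements of $\mathcal E$ are algebraically dependent over $\mathcal E$, a nontrivial linear combination of them with constant coefficients lies in $\mathcal E$ (Ostrowski, 1946). If $h$ is a polynomial of degree at least 2, then $e^h$ has no elementary primitive (Liouville; see Rosenlicht, 1972).

**(F5) Polyhedra.** Let $\sigma_m$ be finitely many pairwise non-proportional real linear forms, and let $\rho_m\in(0,\infty]$ be not all infinite. There is a real point where $|\sigma_m|=\rho_m$ for one index and $|\sigma_m|<\rho_m$ for all the others. Indeed, any relative interior point of a facet of $\bigcap_m\{|\sigma_m|\le\rho_m\}$ will do.

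## Appendix B. Discussion of the hypotheses

Smoothness is assumed only for the generators. Whatever smoothness the margins need is derived in Lemma C.2.

The condition $d\ge3$ is used several times, in particular to exclude poles in Proposition C.2. In the plane this obstacle is real. With $u(x)=x/\sqrt{1+x^2}$ and $v(y)=y/\sqrt{1-y^2/2}$, we have

$$(1+u^2+v^2)^{-3/2}u'v'=(1+2x^2+y^2/2)^{-3/2},\qquad |y|<\sqrt2 .$$

The functional equation studied below thus has nonlinear local solutions for the bivariate Cauchy generator. This one is not global, so it is not a counterexample.

## Appendix C. Proofs

### C.1. Reduction

Put $S=AX$, $T=\tilde AX$ and $B=\tilde AA^{-1}$. Let $v_j,\psi_j$ be the analogues for $T$ of $u_i,\phi_i$.

Extract successively the rows having a single nonzero entry in the remaining columns. After permutations and sign changes, we obtain

$$B=\begin{pmatrix}B_1&0\\B_2&B_0\end{pmatrix}.$$

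Here $B_1$ is lower triangular of size $k\ge0$ with positive diagonal. The block $B_0$ has size $r=d-k$, and each of its rows has at least two nonzero entries. Thus $r=0$ or $r\ge2$.

For $j\le k$, the variable $W_j=v_j(\sum_{i\le j}B_{ji}\phi_i(Z_i))$ is nondecreasing in $Z_j$. By uniqueness of the Knothe map,

$$(W_1,\dots,W_k)=\tau(Z_1,\dots,Z_k)\quad\text{a.s.}\tag{C.1}$$

Section C.2 treats $r=0$. Sections C.3 to C.6 treat $r\ge2$.

### C.2. The triangular case

**Lemma C.1.** *Let $\Theta$ be an odd increasing analytic diffeomorphism of $\mathbb R$. Suppose that, for all $b$ in an interval of $(0,\infty)$, it sends the law with density proportional to $\xi(e^2+b)$, $e\in\mathbb R$, to the law with density proportional to $\tilde\xi(e^2+\beta(b))$. Suppose that $\beta$ is positive and analytic with $\beta'\ne0$. Then $\Theta$ is linear.*

*Proof.* Put $p(x)=\Theta(\sqrt x)^2$. We must show that $p$ is linear. The change of variables formula reads

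$$\ell(x+b)-\tilde\ell(p(x)+\beta(b))=\log p'(x)+\tfrac12\log\frac{x}{p(x)}+\text{(a function of }b).\tag{C.2}$$

Applying $\partial_x\partial_b$ gives

$$\ell''(x+b)=p'(x)\,\beta'(b)\,\tilde\ell''(p(x)+\beta(b)).\tag{C.3}$$

If $\ell''\equiv0$, both laws are centred Gaussian and we are done. Otherwise, take logarithms in (C.3), apply $\partial_x\partial_b$ again and divide by (C.3). This gives $J(x+b)=\tilde J(p(x)+\beta(b))$, where $J=(\log|\ell''|)''/\ell''$ and $\tilde J$ is defined likewise. If $J$ is not constant, the Jacobian $\beta'(b)-p'(x)$ vanishes on an open set, and $p$ is linear.

Suppose that $J$ and $\tilde J$ are constant. The Schwarzian derivative of $\ell'$ is $J\ell''-\frac12(\ell'''/\ell'')^2$, whose derivative is zero. Hence $\ell'$ is a real Möbius function of

$$E_\nu(x)=(e^{\nu x}-1)/\nu\quad\text{for some }\nu\ge0,\qquad E_0(x)=x.$$

The remaining possibility, a real Möbius function of $\tan\nu x$, would have poles on $(0,\infty)$. Likewise $\tilde\ell'$ is a Möbius function of some $E_{\tilde\nu}$.

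Integrating (C.3) in $x$ shows that $E_{\tilde\nu}(p(x))$ is a Möbius function of $E_\nu(x)$. This Möbius function fixes $0$ and $\infty$, so $E_{\tilde\nu}(p)=\gamma E_\nu(x)$. If $\nu=\tilde\nu=0$, or if $\gamma\tilde\nu=\nu$, then $p$ is linear.

Otherwise, by symmetry, assume $\nu>0$ and put $w=e^{\nu x}$. Since $\gamma\tilde\nu\ne\nu$, the function $p$ continues holomorphically in $w$, along some path, to a neighbourhood of $w=0$. Differentiating (C.2) gives

$$\frac1{2x}=\ell'(x+b)-p'\,\tilde\ell'(p+\beta)-\frac{p''}{p'}+\frac{p'}{2p}.$$

As $d/dx=\nu w\,d/dw$, the right side continues meromorphically to $w=0$. The left side, $\nu/(2\log w)$, does not. This is a contradiction. ∎

**Proposition C.1.** *If $r=0$, assertions 1 and 2 of Theorem 3.1 hold.*

*Proof.* By (C.1) it suffices to prove that the generators are equivalent, so we may take $d\ge3$. A spherical law is determined by its one-dimensional margin. We may therefore keep the first three coordinates and take $d=3$.

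For $y=(y_1,y_2)$ with $y_1>0$, put $\Theta_y=\tau_3(y,\cdot)$. Almost everywhere,

$$\Theta_y(z)=v_3\big(B_{31}\phi_1(y_1)+B_{32}\phi_2(y_2)+B_{33}\phi_3(z)\big).$$

By continuity, $\Theta_y(z)$ is monotone in $y_2$, and $\Theta_y-\Theta_{y'}$ never takes both signs. Hence, at each $y$, the gradients $\nabla_y\Theta_y(z)$, $z\in\mathbb R$, are collinear. Otherwise a small move of $y$ would increase one value and decrease another.

Choose a nonconstant function of the form $\chi(y)=\Theta_y(z^*)$, or take $\chi(y)=y_1$ if there is none. Then $\Theta_y$ is constant along the regular level arcs of $\chi$.

We have $d\chi\wedge db\not\equiv0$. Otherwise $\chi$ would be constant on the half-ellipses $\{b=\text{const}\}$. Being monotone in $y_2$, it would be constant on each line $\{y_1=\text{const}\}$, and so everywhere. Likewise $d\chi\wedge d\tilde b\not\equiv0$, because $\tau$ maps such lines monotonically onto such lines.

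So a dense set of points $y$ lies on analytic arcs along which $\Theta_y=\Theta$ is fixed while $b$ and $\tilde b$ have nonzero derivatives. The graph of $\Theta$ is symmetric about $(\mu(y),\tilde\mu(y))$, so $\Theta''(\mu(y))=0$. If $\mu$ varies along the arc, $\Theta$ is affine by analyticity. If $\mu$ is constant along the arc, Lemma C.1 applies after centring and scaling, and $\Theta$ is again affine.

All the $\Theta_y$ are therefore affine. They do not cross, so they have the same slope. The hypothesis of Lemma A.1 now follows from (A.1). ∎

### C.3. The functional equation

Let $r\ge2$. Renumber the coordinates so that those of the block $B_0$ come first. Let $x\in\mathbb R^r$ be the value of $(S_1,\dots,S_r)$. Let $y$ be the value of the other $k$ coordinates of $Z$; it is absent if $k=0$. The value of $(T_1,\dots,T_r)$ is

$$t=B_0x+c(y),\qquad c(y)=B_2\phi(y)=B_2B_1^{-1}\psi(\tau(y))\quad\text{a.e.}\tag{C.4}$$

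Put $\Omega=R^{-1}$, $\tilde\Omega=\tilde R^{-1}$ and

$$z=(u_1(x_1),\dots,u_r(x_r),y),\quad w=(v_1(t_1),\dots,v_r(t_r),\tau(y)),\quad q=z^\top\Omega z,\quad\tilde q=w^\top\tilde\Omega w.$$

By (C.1), the conditional density of $x$ given $y$ can be computed in two ways:

$$\xi(q)\prod_iu_i'(x_i)=C(y)\,\tilde\xi(\tilde q)\prod_jv_j'(t_j)\quad\text{a.e.}\tag{C.5}$$

Here $u_i'=F_i'/G'(u_i)$, with value 0 where $F_i'=0$.

Let $\sigma_1,\dots,\sigma_{2r}$ denote $x_1,\dots,x_r,t_1,\dots,t_r$. Their linear parts in $x$ are pairwise non-proportional. Put $u_{r+j}=v_j$ and $h_m=\log u_m'$. The functions $u_m,h_m$ are always evaluated at $\sigma_m$. The two *sides* $\{m\le r\}$ and $\{m>r\}$ play symmetric roles.

**Lemma C.2.** *Each $u_m$ is an increasing analytic diffeomorphism of $\mathbb R$. For $y$ near some point $y^0$, the function $c$ has an analytic version and, wherever $q\tilde q>0$,*

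$$\ell(q)+H=\tilde\ell(\tilde q),\qquad H=\sum_{m=1}^rh_m-\sum_{m=r+1}^{2r}h_m+h_0(y),\tag{C.6}$$

*with $h_0$ analytic.*

*Proof.* Fix first a value of $y$ for which (C.5) holds for a.e. $x$.

*Support.* Let $E_m=\{u_m'>0\}$. The map $x\mapsto t$ sends $\prod_{m\le r}E_m$ onto $\prod_{m>r}E_m$ up to a null set. Give the $x_i$ independent bounded densities, positive exactly on the $E_i$. Each $t_j$ involves at least two of them, so it has a continuous density. Hence $E_{r+j}$ is open up to a null set. By symmetry, so is every $E_m$.

Replace each $E_m$ by the largest open set a.e. contained in it. The two products then correspond exactly, and so do their connected components, which are boxes. The two coordinate systems have no facet direction in common, so these boxes have no facets. Thus $E_m=\mathbb R$.

As $G'$ is locally bounded below, each $u_m$ is a locally absolutely continuous homeomorphism of $\mathbb R$. Equation (C.6) holds for a.e. $x$. The function $\tilde\ell(\tilde q)-\ell(q)$ is continuous outside at most two points.

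*Smoothness.* Fix $m$. Work in a small cube avoiding these two points, with affine coordinates $(s,\eta)$ where $s=\sigma_m$. Every other $\sigma_n$ is nonconstant in $\eta$. For large $K$, the set of $\eta$ where $|h_n|\le K$ for all $n\ne m$ therefore has positive measure, for every $s$. By (C.6), $h_m$ is essentially bounded locally.

Now integrate (C.6) against a smooth bump function of $\eta$. The terms $h_n$, $n\ne m$, become $C^\infty$ functions of $s$. Thus, if all the $u_n$ are $C^j$, then every $h_m$ has a $C^j$ version and $u_m$ is $C^{j+1}$. By induction from $j=0$, all these functions are $C^\infty$.

*Analyticity.* For each $n\ne m$, differentiate (C.6) once in a direction which annihilates $\sigma_n$ but not $\sigma_m$. This expresses $h_m^{(2r-1)}$ as an analytic function of the quantities $u_n,h_n,\dots,h_n^{(2r-2)}$, $1\le n\le2r$. Take a line which avoids the two points and on which no $\sigma_n$ is constant. On it, these relations and $u_n'=e^{h_n}$ form an analytic system of differential equations. Its solutions are analytic.

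*Dependence on $y$.* Choose a continuity point $y^0$ of $c$ in the half-space where $\tau$ is analytic. The gradient of (C.6) in $x$, evaluated at various $x$, gives analytic equations in $(y,c)$ satisfied by $c=c(y)$ for a.e. $y$.

Their derivatives in $c$ are, up to an invertible matrix, the Hessians of the conditional log-density of $t$. These Hessians have no common kernel vector, since a positive probability density cannot be log-affine on all lines of one direction. So $r$ of the equations have an invertible Jacobian at $(y^0,c(y^0))$. The implicit function theorem gives the analytic version of $c$, and (C.6) then gives that of $h_0$. ∎

### C.4. Continuation to the complex plane

Call an index $m$ *coupled* if its row in $\Omega$ or $\tilde\Omega$ has a nonzero off-diagonal entry, and *isolated* otherwise. Call an isolated index *free* if the generator of its side is Gaussian.

For a free index, $u_m$ enters (C.6) only through the marginal log-density of the corresponding source. In that case we delete the term in $u_m^2$ from $q$ or $\tilde q$, and we let $h_m$ denote this log-density. Equation (C.6) keeps its form. Put

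$$p_m=\begin{cases}u_m&\text{if }m\text{ is coupled},\\u_m^2&\text{if }m\text{ is isolated and not free},\\h_m&\text{if }m\text{ is free}.\end{cases}$$

Wherever the $p_m$ are meromorphic, so are $q$, $\tilde q$ and $dH$. For isolated non-free indices this uses

$$h_m'=p_m''/p_m'-p_m'/(2p_m).\tag{C.7}$$

Differentials are taken in all $d$ variables $(x,y)$, with $y$ complex and close to $y^0$. With $\lambda=\ell'(q)$ and $\tilde\lambda=\tilde\ell'(\tilde q)$, we have

$$\lambda\,dq+dH=\tilde\lambda\,d\tilde q,\qquad d\lambda\wedge dq=d\tilde\lambda\wedge d\tilde q=0.\tag{C.8}$$

We distinguish two cases.

- **Case (D):** neither generator is Gaussian and $dq\wedge d\tilde q\equiv0$. Then $dH\wedge dq=dH\wedge d\tilde q=0$.
- **Case (N):** all other situations. Then $\lambda$ and $\tilde\lambda$ are rational expressions in the first derivatives of $q,\tilde q,H$. This follows from (C.8), by Cramer's rule or because one of them is constant. We continue $\lambda$ and $\tilde\lambda$ by these expressions.

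We shall work near a piece $\Pi$ of a complex hyperplane $\{x_1=s^*\}$, around which the $p_m$, $m\ne1$, are meromorphic. No $\sigma_m$ with $m\ne1$ is constant on $\Pi$. At a generic point of $\Pi$, these $p_m$ are therefore holomorphic, and the non-free $u_m$ have holomorphic branches with nonzero derivative.

**Lemma C.3.** *If $\tilde\xi$ is not Gaussian, $\tilde q$ is not constant on $\Pi$.*

*Proof.* Here $d\ge3$, and $w$ is a system of local coordinates at a generic point. By (C.4), $x_1=\sum_{j=1}^d\chi_j(w_j)$ for holomorphic functions $\chi_j$ of one variable. For $j\le r$, the term $\chi_j(w_j)$ is a multiple of $t_j$.

Suppose $\tilde q$ is constant on $\Pi$. Then $\Pi$ is locally a piece of an irreducible quadric. At generic points, $(\chi_j'(w_j))_j$ is a nonzero multiple of $n=\tilde\Omega w$, and no $n_j$ vanishes.

We first show that $\tilde\Omega$ is diagonal. Choose any three indices, call them $1,2,3$, and freeze the other coordinates. After a translation we obtain an irreducible quadric surface centred at 0, on which $n_1,n_2,n_3$ are real linear forms. On this surface write

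$$d\log(n_1/n_2)=\alpha_1\,dw_1+\alpha_2\,dw_2,$$

with $\alpha_1,\alpha_2$ rational. Since $n_1/n_2=\chi_1'(w_1)/\chi_2'(w_2)$ locally, we have $d\alpha_j\wedge dw_j\equiv0$ for $j=1,2$.

Let $\Gamma$ be a component of the curve $\{n_1=0\}$. By positive definiteness, it is a smooth conic or a non-real line through 0. A real linear form constant on $\Gamma$ is thus a multiple of $n_1$. In particular, $n_2$ does not vanish on $\Gamma$, so some $\alpha_j$ has a pole along $\Gamma$.

Since $d\alpha_j\wedge dw_j=0$, this forces $w_j$ to be constant on $\Gamma$. So $n_1$ is proportional to $w_1$ or to $w_2$. As $\tilde\Omega_{11}>0$, it is proportional to $w_1$, which gives $\tilde\Omega_{12}=\tilde\Omega_{13}=0$.

Now $\chi_j'(w_j)/(\tilde\Omega_{jj}w_j)$ does not depend on $j$ on the quadric, where any two coordinates vary independently. It is therefore a nonzero constant. Hence $v_j(t_j)^2$ is affine in $t_j$ for $j\le r$. This is impossible for a diffeomorphism of $\mathbb R$. ∎

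**Proposition C.2.** *All the $h_m$ are entire. In case (N), $\ell'$ and $\tilde\ell'$ are meromorphic on $\mathbb C$.*

*Proof.* Fix a real point $x^0$ at which (C.6) holds. Let $\rho_m$ be the radius of the largest disc, centred at $\sigma_m(x^0,y^0)$, on which $h_m$ is holomorphic in case (D), or on which $p_m$ is meromorphic in case (N).

*Step 1: the radii are infinite.* Suppose not, and apply (F5). By symmetry, assume that the active index is 1. Multiply the vector given by (F5) by complex numbers of modulus one. For every $s^*$ on the first circle, we obtain a point of $\Pi=\{x_1=s^*\}$ where all other $\sigma_m$ lie inside their discs. Our identities continue along the segment from $x^0$ to that point, so they hold near it on the inner side of the circle.

If $\tilde\xi$ is not Gaussian, Lemma C.3 lets us take $x_1$ and $\tilde q$ among the local coordinates at a generic point of $\Pi$. A function on the inner side whose differential is proportional to $d\tilde q$ depends only on $\tilde q$. It therefore extends across $\Pi$.

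In case (D) this applies to $H$, so $h_1$ extends holomorphically to $s^*$.

In case (N) it applies to $\tilde\lambda$, which is simply constant if $\tilde\xi$ is Gaussian. By (C.8),

$$\eta=\lambda\,dq+dh_1\ \text{ extends holomorphically near generic points of }\Pi.\tag{C.9}$$

For a non-free coordinate $j\ne1$, including those of $y$, the $dz_j$-component of $\eta$ is $2\lambda(\Omega z)_j$. We deduce that $p_1$ extends meromorphically to $s^*$, in each of four situations.

- *The index 1 is free.* Then $p_1'$ is the $dx_1$-component of $\eta$.
- *$\xi$ is Gaussian and $\Omega_{1j}\ne0$ for some $j\ne1$.* Then $\lambda$ is a nonzero constant. So $(\Omega z)_j$ extends, and so does $u_1$.
- *$\xi$ is not Gaussian and $\Omega_{1j}\ne0$ for some $j\ne1$.* Take $l\notin\{1,j\}$. The ratio $(\Omega z)_j/(\Omega z)_l$ extends. It is a Möbius function of $u_1$ whose determinant $\Omega_{j1}(\Omega z)_l-\Omega_{l1}(\Omega z)_j$ is a nonzero linear form in $z_2,\dots,z_d$. So $u_1$ extends.
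- *$\xi$ is not Gaussian and 1 is isolated.* Then $\lambda$ extends, and $\partial_2\lambda\not\equiv0$. So $\Omega_{11}p_1'=\partial_1q=\partial_2q\,\partial_1\lambda/\partial_2\lambda$ extends. Then $h_1'$ extends by (C.9), and $p_1$ by (C.7).

As $s^*$ was arbitrary on the circle, this contradicts the maximality of $\rho_1$. Case (D) is complete, and we continue with case (N).

*Step 2: $\ell'$ is meromorphic on $\mathbb C$.* We may assume that $\xi$ is not Gaussian. Fix $y=y^0$ and write $q=P(p_1,x')$, where $x'=(x_2,\dots,x_r)$. In its first argument, $P$ is affine if 1 is isolated and quadratic if 1 is coupled.

Choose a real point $\bar x$ where $q\tilde q>0$ and $p_1'\ne0$. In the quadratic case, require also that $\bar p=p_1(\bar x_1)$ be the vertex of $P(\cdot,\bar x')$. Put $\zeta_0=q(\bar x)$. Suppose that $\zeta_1$ lies on the boundary of the largest disc centred at $\zeta_0$ on which $\ell'$ is meromorphic.

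The equation $P(\cdot,x')=\zeta_1$ has a simple root $\pi(x')$, holomorphic near $\bar x'$. This root is nonconstant, because $\Omega_{22}>0$. The map $P(\cdot,\bar x')$ sends the segment $[\bar p,\pi(\bar x')]$ onto the radius $[\zeta_0,\zeta_1]$, with nonzero final speed. For $x'$ close to $\bar x'$, the map $P(\cdot,x')$ therefore sends $[\bar p,\pi(x'))$ into the open disc.

Since $\pi$ is an open map, (F1) provides such an $x'$ for which the local inverse of $p_1$ continues along the whole closed segment. Along it,

$$\ell'(P(p,x'))=\lambda(p_1^{-1}(p),x').$$

By Step 1 the right side is meromorphic at $p=\pi(x')$, so $\ell'$ extends across $\zeta_1$. As $\zeta_1$ was arbitrary, the disc is $\mathbb C$. The same holds for $\tilde\ell'$. By continuation, $\lambda=\ell'(q)$ off the poles of $q$.

*Step 3: there are no singularities.* Statement (C.9) now holds for every $s^*\in\mathbb C$. If 1 is free, it shows that $h_1'$ is holomorphic at $s^*$. The same is true if 1 is not free and $p_1(s^*)$ is finite. Indeed $q$ is then holomorphic and nonconstant on $\Pi$, so $\ell'(q)\,dq$ is holomorphic at generic points of $\Pi$.

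Suppose that $u_1^2$ has a pole of order $n\ge1$ at $s^*$. As $x_1\to s^*$,

$$\frac{\partial_1q}{q}\sim-\frac n{x_1-s^*},\qquad h_1'\sim-\frac{1+n/2}{x_1-s^*}.$$

By (C.9), $q\,\ell'(q)\to-\frac12-\frac1n$. The values of $q$ cover a neighbourhood of infinity. So $\zeta\ell'(\zeta)$ is holomorphic at infinity with this value, and $\xi(\zeta)\sim C\zeta^{-1/2-1/n}$ on the positive axis. This is not the Gaussian generator, and for $d\ge3$ it contradicts $\int^\infty\zeta^{d/2-1}\xi<\infty$.

Hence $h_1'$ is entire. The same argument applies to every index. ∎

From now on we fix $y=y^0$.

### C.5. Growth when neither generator is Gaussian

**Proposition C.3.** *If neither generator is Gaussian, all the $u_m$ are affine.*

*Proof.* There are no free indices, so every $u_m$ is entire with $u_m'=e^{h_m}$. Each step below singles out one index, which we take to be 1 by symmetry.

Completing the square gives $q=\omega^2+g$, where $g$ and $\omega-\sqrt{\Omega_{11}}\,u_1$ are polynomials in $u_2,\dots,u_r$, and $\partial_2g\not\equiv0$. Let

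$$\delta=(\partial_2\tilde q)\,\partial_1-(\partial_1\tilde q)\,\partial_2 .$$

Since $\delta\tilde q=0$, equation (C.8) gives

$$2\omega\,\delta\omega+\delta g=\theta\,\Psi(q).\tag{C.10}$$

In case (N), $\theta=-\delta H$ and $\Psi=1/\ell'$. In case (D), we take $\theta=0$ and $\Psi=1$. We shall use the following fact.

**(P)** *In no real plane parallel to the $(x_1,x_2)$-plane does $\delta\omega$ vanish on the whole curve $\{\omega=0\}$.*

Indeed, this curve is a smooth graph over $x_2\in\mathbb R$. If $\delta\omega$ vanished on it, $\tilde q$ would be constant on it. But $\tilde q$ tends to infinity with $|x|$.

*Step 1: the $u_m$ have finite order.* Put $V_m(s)=\log s+\log^+M(s,u_m)$ and $V=\max_mV_m$. If some order is infinite, no bound $V((1+\epsilon)s)=O(V(s))$ holds. So there are $s_n\to\infty$ with $V((1+1/n)s_n)\ge nV(s_n)$.

A diagonal extraction gives thresholds $\rho_m\in[1,\infty]$ such that $V_m(\rho s_n)/V(s_n)$ is bounded for $\rho<\rho_m$ and tends to infinity for $\rho>\rho_m$. At least one $\rho_m$ equals 1. Apply (F5) and dilate slightly. After relabelling, we get a real vector $e$ with $|e_1|>\rho_1$, at which the linear part of every other $\sigma_m$ has modulus less than $\rho_m$.

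Restrict all functions to a complex line $\zeta\mapsto x+\zeta e$. Let $s\to\infty$ in $\bigcup_n[s_n,(1+\epsilon)s_n]$, with $\epsilon$ small, outside the exceptional sets of (F2). Call a function *small* if its characteristic is $o(\mathcal T(s,u_1))$.

By (F2), $\log s=o(\mathcal T(s,u_1))$, and the following functions are small:

- $u_m$ and $u_m'$, for $m\ne1$;
- all derivatives of positive order of all the $h_m$, since $h_m'=u_m''/u_m'$ is entire.

Let $\mathcal K$ be the algebra of entire functions on $\mathbb C^r$ generated by these functions. It is stable under differentiation and contains $g$, $\tilde q$ and $\theta$. Its elements are small on every line of direction $e$. Moreover $\mathcal T(s,\omega)\sim\mathcal T(s,u_1)$, and

$$\delta\omega=\kappa_1\dot\omega+\kappa_0,\qquad\kappa_0,\kappa_1\in\mathcal K,\qquad\dot\omega=d\omega/d\zeta .$$

Suppose $\theta\not\equiv0$. We claim that $\Psi$ is affine. If $\Psi$ had a pole $c$, choose a line on which neither $\theta$ nor $g-c$ vanishes identically. By (C.10), the zeros of $\omega^2+g-c$ are zeros of $\theta$. The second main theorem, applied to $\omega^2/(c-g)$, then gives

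$$(2+o(1))\,\mathcal T(s,\omega)\le\overline N(s,\omega=0)\le(1+o(1))\,\mathcal T(s,\omega),$$

which is absurd. So $\Psi$ is entire. By (C.10),

$$\mathcal T(s,\Psi(q))\le(2+o(1))\,\mathcal T(s,\omega)=(1+o(1))\,\mathcal T(s,q).$$

By (F2), $\Psi(\zeta)=\alpha\zeta+\beta$, as claimed. If $\theta\equiv0$, put $\alpha=\beta=0$.

In both cases (C.10) becomes

$$\omega\,(2\delta\omega-\alpha\theta\omega)=\kappa,\qquad\kappa=\theta(\alpha g+\beta)-\delta g\in\mathcal K.$$

By (P), $\kappa\not\equiv0$. Take a line on which $\kappa\not\equiv0$. There the zeros of $\omega$ are zeros of $\kappa$, so $\dot\omega/\omega$ is small. Dividing by $\omega^2$ gives

$$\kappa\,\omega^{-2}-2\kappa_0\,\omega^{-1}-\big(2\kappa_1\dot\omega/\omega-\alpha\theta\big)=0.$$

Thus $1/\omega$ satisfies a quadratic equation with small coefficients and nonzero leading coefficient. So $\omega$ is small, a contradiction.

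*Step 2: a transcendence property.* By Step 1, every $h_m$ is a polynomial. Its degree is not 1, because $u_m$ maps $\mathbb R$ onto $\mathbb R$. Suppose $\deg h_1\ge2$.

For $m\ne1$, the polynomial $\partial_1(h_1-h_m)$ is nonzero, since $\sigma_m$ is not a function of $x_1$. Fix real values of $x_3,\dots,x_r$ for which these polynomials remain nonzero. Let $\mathcal F$ be the field of functions of $(x_1,x_2)$ generated by $x_1$, $x_2$, all the $e^{h_m}$, and the $u_m$ with $m\ne1$. It is stable under $\partial_1$ and $\partial_2$. We claim that $u_1$ is transcendental over $\mathcal F$.

Otherwise, restrict an algebraic relation to a generic line $\{x_2=\text{const}\}$, and let $\mathcal E=\mathbb C(x_1,e^{h_1},\dots,e^{h_{2r}})$. Apply (F4) to $u_1$ and to a maximal subfamily of the other $u_m$ that is algebraically independent over $\mathcal E$. It shows that some function $e^{h_1}+\sum_{m\ne1}c_me^{h_m}$ has a primitive in $\mathcal E$.

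Consider the free abelian group generated by the $h_m$ modulo constants. The exponentials of a basis are algebraically independent over $\mathbb C(x_1)$. So each character $\chi$ of this group defines a differential automorphism $e^h\mapsto\chi(h)e^h$ of $\mathcal E$. The class of $h_1$ differs from that of every other $h_m$, so a linear combination of these automorphisms isolates $e^{h_1}$. Then $e^{h_1}$ has a primitive in $\mathcal E$, contrary to (F4).

*Step 3: conclusion.* Thus $\omega$ is transcendental over $\mathcal F$, while its first derivatives lie in $\mathcal F$. If $\theta\equiv0$ on our plane, (C.10) gives $\delta\omega\equiv0$, contrary to (P). Otherwise

$$\Psi(q)=\alpha\omega+\beta,\qquad\alpha=2\delta\omega/\theta\in\mathcal F,\quad\beta=\delta g/\theta\in\mathcal F.$$

Use $(\omega,g)$ as local coordinates. The derivations $\partial_\omega$ and $\partial_g$ preserve $\mathcal F$, and $\partial_\omega-2\omega\partial_g$ annihilates $q$. Apply this operator and identify the coefficients of $\omega^2$, $\omega$ and 1:

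$$\partial_g\alpha=0,\qquad\partial_\omega\alpha=2\partial_g\beta,\qquad\partial_\omega\beta=-\alpha.$$

It follows that $\partial_\omega^2\alpha=-2\partial_g\alpha=0$. So $\alpha$ is an affine function of $\omega$ with constant coefficients. As $\alpha\in\mathcal F$, it is constant. Then $\beta+\alpha\omega$ is constant, and $\beta\in\mathcal F$ forces $\alpha=0$. This again contradicts (P).

Hence every $h_m$ is constant. ∎

### C.6. Growth when one generator is Gaussian

Assume that $\xi$ is Gaussian. Up to additive constants, the conditional log-density is

$$\Lambda=\ell(q)+\sum_{m=1}^rh_m=\tilde\ell(\tilde q)+\sum_{m=r+1}^{2r}h_m .$$

It is nonconstant, and the first expression shows that it is entire.

The function $\tilde\ell$ is entire too. Indeed, if $\tilde\xi$ is not Gaussian, each $v_j$ omits at most one value by Picard's theorem, so $\tilde q$ takes every complex value. A pole of $\tilde\ell'$ would then make $d\Lambda$ singular.

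Move the origin to a real minimum point of $\tilde q$, and shift the arguments of the $u_m$ so that the $\sigma_m$ are linear. For real $x$ put

$$M_n(x)=\max_{|\zeta|\le n}|\Lambda(\zeta x)|,\qquad\Lambda_n=\max_{|x|\le1}M_n(x).$$

**Lemma C.4.** *Suppose that one side contains a transcendental $p_m$. Then $\Lambda$ is not a polynomial. Moreover, every sequence of integers $n\to\infty$ has a subsequence with the following property. There is a box*

$$\mathcal B=\{|\sigma_m|<\rho_m\text{ for all }m\text{ of that side}\}\ne\mathbb R^r,\qquad\rho_m\in(0,\infty],$$

*such that $M_n/\Lambda_n\to0$ on $\mathcal B$, and $M_n/\Lambda_n\to\infty$ wherever one of these inequalities is strictly reversed and the others hold.*

*Proof.* We use the notation of the first side, assuming only that $\ell$ is entire and nonconstant, and affine if there is a free index. By Schwarz's lemma,

$$M(s',\ell)\ge C\,(s'/s)\,M(s,\ell),\qquad s'\ge s\ge1.\tag{C.11}$$

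Define $\nu_n\to\infty$ by $M(\nu_n,\ell)=\Lambda_n$. Then $\nu_n=O(\Lambda_n)$. Let $N_i(s)$ be $M(s,p_i)$ if $i$ is free, and $M(s,u_i)^2$ otherwise. A diagonal extraction gives $\rho_i\in[0,\infty]$ such that $N_i(\rho n)/\nu_n$ is bounded for $\rho<\rho_i$ and tends to infinity for $\rho>\rho_i$.

If $j$ is not free, and $|x_j|<\rho_j$ or $x_j=0$, then (F3) gives $h_j(\zeta x_j)=O(\log\nu_n)$ for $|\zeta|\le n$.

Let $p_i$ be transcendental and $|x_i|>\rho_i$. Suppose that $|x_j|<\rho_j$ or $x_j=0$ for each $j\ne i$. We show that $M_n(x)/\Lambda_n\to\infty$. If $i$ is free, this is clear, since then $\Lambda=p_i+O(\nu_n)$ and $\Lambda_n\asymp\nu_n$.

Otherwise, take $\theta<1$ with $\theta|x_i|>\rho_i$. For $s\in[\theta n,n]$,

$$K=\max_{|\zeta|\le s}|q(\zeta x)|\sim\Omega_{ii}N_i(s|x_i|),\qquad K/\nu_n\to\infty .$$

In particular $\zeta\mapsto q(\zeta x)$ is transcendental. Choosing $s$ outside the exceptional sets of (F3), we get

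$$M_n(x)\ge M(K/2,\ell)-O(\log^2K)-O(\nu_n).$$

By (C.11), the first term is at least a constant times $K\Lambda_n/\nu_n$, and it dominates the other two. This proves the assertion.

Applied to a point of the $i$th axis in the unit ball, the assertion shows that $\rho_i>0$ whenever $p_i$ is transcendental. So $\nu_n$ and $\Lambda_n$ exceed every power of $n$. Hence $\Lambda$ is not a polynomial, and $\rho_j=\infty$ whenever $p_j$ is a polynomial.

By (F3), we now have $N_j(\rho n)=o(\nu_n)$ for all $j$ and all $\rho<\rho_j$. By (C.11), $M_n=o(\Lambda_n)$ locally uniformly on $\mathcal B$. In particular $\mathcal B$ does not contain the closed unit ball. ∎

**Proposition C.4.** *If one generator is Gaussian, so is the other, and all the $u_m$ are affine.*

*Proof.* Suppose that both sides contain a transcendental $p_m$. Along a common subsequence, Lemma C.4 gives two boxes containing 0. They differ, since they have no facet direction in common. So one of them meets the relative interior of a facet of the other. Just beyond that facet, $M_n/\Lambda_n$ would tend both to 0 and to infinity. Hence one side contains only polynomials.

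Note that a non-free $u_m$ is affine as soon as $p_m$ is a polynomial, because $u_m'$ has no zeros.

Suppose that the polynomial side is the second one and that $\tilde\xi$ is not Gaussian. Then $\tilde q=\tilde q(0)+Q_0(x)$ with $Q_0$ a positive definite form, and $M_n(x)$ is a nondecreasing function of $Q_0(x)$. As $r\ge2$, the form $Q_0$ is not constant on any facet of a box. There would thus be a point just beyond a facet where $Q_0$ is smaller than at some point inside the box. By Lemma C.4, the first side contains only polynomials as well.

In every case, then, a Gaussian side contains only polynomials. So $\Lambda$ is a polynomial and, by Lemma C.4, so is every $p_m$.

Suppose $n=\deg\Lambda\ge3$. The first side shows that the leading form of $\Lambda$ is $\sum_ic_ix_i^n$.

- If $\tilde\xi$ is Gaussian, this form also equals $\sum_j\tilde c_jt_j^n$. Choose $\tilde c_j\ne0$ and differentiate $n-2$ times in $t_j$. Then $t_j^2$ is a diagonal form in $x$, contrary to the choice of $B_0$.
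- If $\tilde\xi$ is not Gaussian, the form is a multiple of $Q_0^{n/2}$. Applying $\partial_1\partial_2$ gives $(\frac n2-1)\,\partial_1Q_0\,\partial_2Q_0=-Q_0\,\partial_1\partial_2Q_0$. This is impossible, since $Q_0$ is not a product of two real linear forms.

Hence $\Lambda$ is quadratic. So $\tilde\ell$ is affine. Each free $h_m$ is a Gaussian log-density, and the corresponding $u_m$ is affine too. ∎

### C.7. Proof of Theorem 3.1

If $r=0$, assertions 1 and 2 are Proposition C.1.

Let $r\ge2$. By Propositions C.3 and C.4, the first $r$ coordinates satisfy $w=L_0z+c_0(y)$, with $L_0$ constant and invertible. For a.e. $y$, this affine map carries the density (A.1) to its analogue for $W$. The centres of symmetry must correspond, so $c_0(y)=\tilde\mu(y)-L_0\mu(y)$. Moreover,

$$\ell\big(b(y)+Q(z)\big)-\tilde\ell\big(\tilde b(y)+\tilde Q(L_0z)\big)$$

does not depend on $z$. The gradients of $Q$ and $\tilde Q\circ L_0$ are then collinear, so $\tilde Q\circ L_0=\gamma Q$ for a constant $\gamma>0$.

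The generators are equivalent, by Lemma A.1 or directly if $k=0$. Hence $\tau$ and $c_0$ are linear, and $W=LZ$.

For assertion 3, we have for each $j$ and a.e. $z\in\mathbb R^d$

$$\psi_j((Lz)_j)=\sum_iB_{ji}\phi_i(z_i).$$

By strict monotonicity, $L_{ji}\ne0$ exactly when $B_{ji}\ne0$. If row $j$ has at least two nonzero entries, a mixed derivative in the sense of distributions gives $\psi_j''=0$. Then $\psi_j$ and all the $\phi_i$ involved are affine. If row $j$ has a single nonzero entry $B_{ji}$, then $\psi_j$ is affine exactly when $\phi_i$ is.

So each co-vector of $\tilde A$ is a multiple of a co-vector of $A$, and each other row of $\tilde A$ is a combination of elliptical rows of $A$. Symmetry gives assertion 3.

Conversely, after the operations described, each new coordinate is a strictly increasing function of a linear form in $Z$. These $d$ forms are linearly independent, so the new copula is elliptical with generator $\xi$. ∎

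Corollary 3.1 follows at once.

### C.8. Proofs of the remaining results

**Proof of Theorem 3.2 and Proposition 3.1.** Let $D$ be defined as $D_n$, with the law of $X$ in place of $\mathbb P_n$. Intersections of at most $d$ half-spaces have shatter coefficient at most $(n+1)^{d(d+1)}$. By the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5), the uniform deviation of $\mathbb P_n$ over this class exceeds $t$ with probability at most $8(n+1)^{d(d+1)}e^{-nt^2/32}$.

Copulas are 1-Lipschitz in each argument. Hence, with probability at least $1-\alpha$,

$$\sup_{A,C}|D_n(A,C)-D(A,C)|\le\varepsilon_n(\alpha).$$

This gives the level of the test. By the Borel–Cantelli lemma, the bound with $\alpha=n^{-2}$ holds a.s. for large $n$.

Since $X$ has a density, $D$ is a supremum of continuous functions of $(A,C)$, so it is lower semicontinuous. If $D(A,C)=0$ with $C$ regular, then $AX$ has absolutely continuous margins and copula. So $AX$ has a density, and $A$ is invertible and admissible.

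If $(H_0)$ fails, compactness gives $\inf_{A,\,C\in\mathcal C_K}D>0$, and the test eventually rejects.

If the true copula lies in $\mathcal C_{K_0}$, then eventually $\hat C_n\in\mathcal C_{K_0}$ and $D(\hat A_n,\hat C_n)\le3\varepsilon_n(n^{-2})$. Every limit point is a zero of $D$, and Theorem 3.1 concludes. ∎

**Proof of Corollary 3.2.** Another coefficient $\beta'\ne\beta$ replaces $\varepsilon$ by $\varepsilon+(\beta-\beta')^\top U$ and leaves $U$ unchanged. By Theorem 3.1, the new basis is admissible exactly when $\varepsilon$ and all the $U_i$ with $\beta_i'\ne\beta_i$ are elliptical. ∎

**Proof of Corollary 3.3.** By Corollary 3.1, $I-\Gamma$ is determined up to the order and scale of its rows. By acyclicity, only one order of the rows gives a diagonal without zeros. The unit diagonal then fixes the scales. ∎
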